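\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bs}{\mathrm{bs}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{\bf Optimal Learning of Quantum Query Classifiers\\ with Random Perturbations and Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the problem of learning a Boolean function of $n$ variables that is computed, with bounded error on every input, by a quantum algorithm making $T$ queries. Known methods take time $n^{O(T)}$ or $2^{O(T^2)}\poly(n)$. We show that the correct dependence on $T$ is $T^{\Theta(T)}$. A classical learner that sees the outputs of $T^{O(T)}\log n$ non-adaptive runs of the algorithm can construct, in time $T^{O(T)}n\log n$, a classical circuit of size $T^{O(T)}$ that is correct on all inputs. With noiseless membership queries the same task needs $2^{\Omega(T^2)}$ queries. As applications we obtain a distribution-free learner with membership queries that has the same running time, and we show that the Boolean functions of approximate degree $d$ have VC dimension $d^{\Theta(d)}\log n$ for $n\ge d^2$.

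\vspace{0.15in}
\noindent{\it Keywords:} Exact learning; Attribute efficiency; Approximate degree; Quantum query complexity; Sensitivity; Semidefinite programming.
\end{abstract}

\section{Introduction}\label{intro}

Approximating a classifier by a polynomial of low degree is one of the few general ways of learning it under an arbitrary distribution. If degree $d$ suffices on $\{0,1\}^n$, a linear program over the monomials learns the classifier with $n^{O(d)}$ time and examples (see \cite{KS}, and \cite{KKMS} for the agnostic setting). Quantum algorithms are a rich source of such polynomials, since the acceptance probability of an algorithm that makes $T$ queries to its input has degree at most $2T$ \cite{BBCMW}. This is how formulas with $L$ leaves are learned in time $n^{O(\sqrt L)}$ \cite{Rei}. Quantum classifiers are also targets of learning in their own right. Here one has black-box access to a model, as in model extraction \cite{Tra}, and wants a classical surrogate that behaves like it on all inputs \cite{SEM}.

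When $n$ is large, one would like the number of examples to grow only as $\log n$ \cite{Lit} and the exponent of $n$ in the running time not to grow with $d$. For mean square error under the uniform distribution, logarithmic sample size was obtained for bounded polynomials in \cite{EI} and for quantum query algorithms in \cite{ADEP}. Such guarantees do not transfer to other distributions. A conjunction of $T^2$ literals, for instance, takes $O(T)$ quantum queries and is true on only a $2^{-T^2}$ fraction of the cube. Moreover, if the classifier need only be reliable on the support of the data, at least $(n/2T)^T$ points can be shattered (see Remark~\ref{partial}). We therefore consider \emph{total} functions, for which the approximation holds on every input.

For total functions two results are known. Building on Huang's sensitivity theorem \cite{Hua}, it was shown in \cite{ABKRT} that approximate degree $d$ implies exact degree $O(d^2)$. This gives VC dimension at most $2^{O(d^2)}\log n$, circuits of size $2^{O(d^2)}$, and exact learning with membership queries in time $2^{O(d^2)}\poly(n)$ by \cite{KM}. Conjunctions show that the degree bound is tight. The work closest to ours is that of Ambainis and de Wolf \cite{AdW}, who proved that the largest possible number of relevant variables is $d^{\Theta(d)}$, both for approximate degree $d$ and for $d$ quantum queries. Their construction gives a lower bound of $d^{\Omega(d)}$ for learning. Their upper bound does not close the gap: finding the relevant variables as in \cite{BHL} and then fitting a polynomial costs $d^{O(d^2)}$. To our knowledge nothing between $d^{\Omega(d)}$ and $2^{O(d^2)}$ was known, for either class, even for the number of examples.

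We show that the lower bound is the truth. For quantum query algorithms this holds for sample size, number of queries, running time and circuit size. For approximate degree it holds for sample size and number of queries, while the running time remains open. One consequence is that the errors of a quantum classifier help the learner. Its noisy outputs on $T^{O(T)}\log n$ random inputs determine the function everywhere, whereas $2^{\Omega(T^2)}$ correct labels are needed, even at inputs of the learner's choice.

Two ideas are combined. The first is to perturb all coordinates at once, at a rate of order $1/d^2$. This rarely changes the label of any given input \cite{GNSTW}, and it makes the coefficients of the polynomial compressible. As a result, $d^{O(d)}$ coefficients describe the function on all inputs with $\poly(d)$ ones. The second is to reduce an arbitrary input to such inputs by following certificates. The rule that finds the certificates comes from a semidefinite program with $n^{O(T)}$ unknowns, which we solve approximately while touching only $T^{O(T)}$ of them.

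Random perturbations and certificates are discussed in section~\ref{RP} and section~\ref{Cert}, and the main result is proved in section~\ref{Main}. Section~\ref{App} contains the applications to sample complexity and to distribution-free learning, together with the matching lower bounds.

We use the following notation. Points of $\{0,1\}^n$ are identified with subsets of $[n]$. The class $\cA_{n,d}$ consists of the $f:\{0,1\}^n\to\{0,1\}$ that have an \emph{approximating polynomial}, i.e., a $p:\{0,1\}^n\to[0,1]$ of degree at most $d$ with $|p-f|\le 1/3$ everywhere. The class $\cQ_{n,T}$ consists of the $f$ computed by a $T$-query quantum algorithm with error probability at most $1/3$ on every input. Thus $\cQ_{n,T}\subseteq\cA_{n,2T}$. A set $B$ is a \emph{sensitive block} at $x$ if flipping its coordinates changes $f(x)$, and $\bs(f)$ is the largest number of disjoint sensitive blocks at one point. By \cite{NS},
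\begin{equation}\label{bs}
\bs(f)\le b:=6d^2\qquad\text{for all } f\in\cA_{n,d}.
\end{equation}
For quantum algorithms we always put $d=2T$. We assume $n,d,T\ge2$, all implicit constants are absolute, and an operation on $O(\log n)$ bits takes unit time. We often use the fact that a set of size $K$ has at most $(K+1)^d$ subsets of size at most $d$.

\section{Exact Learning: Combining Random Perturbations and Certificates}

A \emph{run} of the classifier at $x$ returns a fresh random bit with mean $p(x)$, where $p$ is an approximating polynomial for $f$. For a quantum algorithm this is just its output on the classical input $x$. The learner has no access to its internal states. We first recover $f$ on small sets and then extend it to the whole cube.

\subsection{Random Perturbations}\label{RP}

Let $\delta=1/(24b)$, and let $W\subseteq[n]$ contain each element independently with probability $\delta$. Put
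$$\bar p(z)=\E\,p(z\cup W).$$
We need the following pointwise stability bound (Lemma 15 in the arXiv version of \cite{GNSTW}). Suppose that every point has at most $s$ sensitive coordinates. Then flipping each bit of any fixed input independently with probability $\delta\le1/2$ changes the value with probability at most $2\delta s$. Part (ii) of the next lemma is also from \cite{GNSTW}.

\begin{lemma}\label{stable}
(i) If $f(z)=1$ then $\bar p(z)\ge 11/18$, and if $f(z)=0$ then $\bar p(z)\le 7/18$.

(ii) If $\bs(f),\bs(g)\le b$ and $f,g$ agree on all sets of size at most $2b$, then $f=g$.
\end{lemma}

\begin{proof}
Apply the stability bound to $f$ with the coordinates in $z$ fixed to $1$. By \eqref{bs}, $f(z\cup W)=f(z)$ with probability at least $11/12$. Since $\frac{11}{12}\cdot\frac23=\frac{11}{18}$, (i) follows. For (ii), let $z$ be a smallest set with $f(z)\ne g(z)$. Removing any element of $z$ changes $f$ or $g$. Hence $|z|\le2b$, a contradiction.
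\end{proof}

Let $\sigma^2=\delta(1-\delta)$. The functions $\phi_U(x)=\prod_{i\in U}(x_i-\delta)/\sigma$ form an orthonormal basis under the law of $W$, and we write $\widehat g(U)$ for the coefficients of $g$ in this basis. The point of the following bound is that it does not involve $n$.

\begin{lemma}\label{coef}
Let $g$ be a polynomial of degree at most $k$ on $\{0,1\}^n$ with values in a Hilbert space. Expand $g(z\cup W)=\sum_{S\subseteq z}g_S(W)$ as a multilinear polynomial in $z$. Then $g_S=0$ for $|S|>k$, and
$$\E\,g_S(W)=\Big(\frac{1-\delta}{\delta}\Big)^{|S|/2}\widehat g(S),\qquad
\sum_S\E\|g_S(W)\|^2\le(1+1/\delta)^k\,\E\|g(W)\|^2.$$
\end{lemma}

\begin{proof}
The $i$th coordinate of $z\cup W$ is $W_i+(1-W_i)z_i$. Therefore
$$g_S(W)=\one\{S\cap W=\emptyset\}\;\sigma^{-|S|}\sum_{U\supseteq S}\widehat g(U)\,\phi_{U\setminus S}(W).$$
The indicator and the sum are independent. This gives the mean, and also
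$$\E\|g_S(W)\|^2=\delta^{-|S|}\sum_{U\supseteq S}\|\widehat g(U)\|^2.$$
Summing over $S$ gives $\sum_U(1+1/\delta)^{|U|}\|\widehat g(U)\|^2$, and Parseval's identity completes the proof.
\end{proof}

In particular $\bar p(z)=\sum_{S\subseteq z}c_S$, where $c_S=0$ for $|S|>d$ and
\begin{equation}\label{cS}
c_S=\E\Big[p(W)\prod_{i\in S}\frac{W_i-\delta}{\delta}\Big],\qquad c_S^2\le\delta^{-d}\,\widehat p(S)^2,\qquad\sum_Sc_S^2\le\delta^{-d}.
\end{equation}
So few of the $c_S$ are large. We find them by the tree search of \cite{KM}, in the form used in \cite{BMOS}, where a single sample of correlated pairs serves all nodes of the tree.

\begin{lemma}\label{estimate}
Let $0<\epsilon,\eta<1$ and $\theta=\epsilon^2(\delta/2)^d$. From $O(\theta^{-2}d\log(n/\eta))$ non-adaptive runs, and in time $\poly(1/\theta)\,n\log(n/\eta)$, one can compute a polynomial $q(z)=\sum_{S\subseteq z}q_S$ of degree at most $d$ with at most $4/\theta$ nonzero coefficients such that, with probability at least $1-\eta$, $|q_S-c_S|\le\epsilon$ for all $S$.
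\end{lemma}

\begin{proof}
Draw $W$ and an independent uniform subset $R$ of $[n]$. Obtain $W'$ from $W$ by resampling the coordinates outside $R$. Let $\xi,\xi'$ be the outputs of runs at $W,W'$. Then $\E[\xi\xi'\mid R]=\sum_{U\subseteq R}\widehat p(U)^2$, and hence
$$m(S):=\E\big[(-1)^{|S\setminus R|}\xi\xi'\big]=\sum_{U\supseteq S}2^{-|U|}\widehat p(U)^2.$$
Indeed, the term of $U$ averages to zero if $S\setminus U\neq\emptyset$. Thus $m$ is nonnegative and decreasing under inclusion, and $\sum_Sm(S)=\sum_U\widehat p(U)^2\le1$. By \eqref{cS}, $c_S^2\le\epsilon^2m(S)/\theta$.

Repeat the experiment $O(\theta^{-2}d\log(n/\eta))$ times. By Hoeffding's inequality and a union bound, the following holds with probability at least $1-\eta$ for all $|S|\le d$: the empirical mean for $m(S)$ has error at most $\theta/4$, and the empirical mean of $\xi\prod_{i\in S}(W_i-\delta)/\delta$ is within $\epsilon$ of $c_S$.

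Starting from $\emptyset$, keep a set if its estimate of $m$ is at least $\theta/2$, and examine all one-element extensions of kept sets of size less than $d$. On the above event every kept set has $m(S)\ge\theta/4$, so at most $4/\theta$ sets are kept. (We stop the search rather than exceed this number.) By monotonicity every set with $m(S)\ge\theta$ is kept, so the others have $|c_S|\le\epsilon$. Let $q_S$ be the estimate of $c_S$ on kept sets and $0$ elsewhere.
\end{proof}

Note that $|q(z)-\bar p(z)|\le\epsilon(|z|+1)^d$. At a cost of $d^{O(d)}\log n$ runs we thus know $f$ on all sets of size $\poly(d)$. On larger sets the value of $q$ carries no guarantee.

\subsection{Certificates}\label{Cert}

A total function can be evaluated by repeatedly reading a certificate, with block sensitivity bounding the number of rounds \cite{BBCMW}. We need a version of this argument that uses information about small sets only. Fix an integer $A\ge b$.

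\begin{defi}[Guide]
A guide for $f$ assigns to each $z$ with $|z|\le2bA$ a label $\ell(z)$ and a set $H(z)\subseteq[n]\setminus z$ such that
\begin{itemize}
\item[(G1)] $\ell(z)=f(z)$,
\item[(G2)] $|H(z)|\le A$,
\item[(G3)] every $B\subseteq[n]\setminus z$ with $|B|\le b$ and $f(z\cup B)\ne f(z)$ meets $H(z)$.
\end{itemize}
\end{defi}

\begin{algorithm}[H]
\caption{Prediction at $x$ from rules $\ell,H$}\label{predict}
{\bf Initialization:} $z_1\gets\emptyset$.

{\bf Iteration:} For $t=1,\dots,2b+1$:
\begin{itemize}
\item If $|H(z_t)|>A$, stop and output $0$.
\item Otherwise, $z_{t+1}\gets z_t\cup(x\cap H(z_t))$.
\end{itemize}
{\bf Output:} the majority of $\ell(z_1),\dots,\ell(z_{2b+1})$.
\end{algorithm}

\begin{lemma}\label{guide}
Let $\bs(f)\le b$, and let $\ell,H$ be arbitrary rules with $H(z)\cap z=\emptyset$. If Algorithm~\ref{predict} does not output $f(x)$, then one of (G1)--(G3) fails at some $z_t$. Such a failure, including the set $B$ in the case of (G3), can be found with $O(b^2\log n)$ evaluations of $f$. In particular, with a guide the algorithm computes $f$ on all inputs.
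\end{lemma}

\begin{proof}
Note that $z_t\subseteq x$ and $|z_t|\le2bA$ for $t\le 2b+1$. If the algorithm stops early, (G2) fails. Otherwise evaluate $f$ at every $z_t$ and every $x\setminus H(z_t)$. We may assume that (G1) holds at every $z_t$. Then $f(z_t)\ne f(x)$ for at least $b+1$ values of $t$.

The sets $x\cap H(z_t)$ are pairwise disjoint, so at most $b$ of them are sensitive blocks at $x$. Hence for some $t$,
$$f(x\setminus H(z_t))=f(x)\ne f(z_t).$$
Put $B=x\setminus(z_t\cup H(z_t))$, so that $f(z_t\cup B)\neq f(z_t)$. While $|B|>b$, split $B$ into $b+1$ parts of nearly equal size. One of them is not a sensitive block at $z_t\cup B$. Find it with $b+1$ evaluations and remove it from $B$. Each removal takes away at least a fraction $1/(2b+2)$ of $B$, so there are $O(b\log n)$ removals. The final $B$ violates (G3) at $z_t$.
\end{proof}

A quantum algorithm must put noticeable query weight on every sensitive block \cite{BBBV}, so its query weights yield a guide. The learner cannot observe these weights. It can, however, solve the equations that they satisfy. The equations below are a summed form of the semidefinite program of Barnum, Saks and Szegedy \cite{BSS}, written in the monomial basis and averaged over $W$.

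For a real matrix $G$ indexed by the sets of size at most $T$, write
$$G[z,z']=\sum_{S\subseteq z,\;S'\subseteq z'}G(S,S').$$
We consider tuples $\G=(X_0,X_1,\dots,X_n,Y_0,Y_1)$ of such matrices. A tuple is \emph{positive} if all its matrices are symmetric and positive semidefinite, and $\|\G\|$ is the Euclidean norm of all its entries. The equations are
\begin{align}
Y_0[z,z']+Y_1[z,z']+2\sum_{i:\,z_i\ne z'_i}X_i[z,z']&=1,\label{E1}\\
\sum_{i=0}^nX_i[z,z]&=T,\label{E2}\\
Y_1[z,z]&=\bar p(z).\label{E3}
\end{align}

\begin{lemma}\label{exists}
If $p$ is the acceptance probability of a $T$-query quantum algorithm, there is a positive tuple $\G^*$ that satisfies \eqref{E1}--\eqref{E3} for all $z,z'$ and has
$$\|\G^*\|\le D:=(T+1)(1+1/\delta)^T.$$
\end{lemma}

\begin{proof}
We use the standard phase form of the oracle, $O_x=\Pi_0+\sum_{i=1}^n(-1)^{x_i}\Pi_i$, where the $\Pi_i$ are orthogonal projections summing to the identity. Let $\psi_t(x)$ be the state just before the $t$th query and $\psi_{T+1}(x)$ the final state. Let $\Gamma_0,\Gamma_1$ be the projections onto rejection and acceptance. Each $\psi_t$ is a polynomial of degree at most $T$ whose values are unit vectors, and $\psi_1$ is constant. Since $\psi_{t+1}(x)$ is a fixed unitary applied to $O_x\psi_t(x)$,
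$$\langle\psi_{t+1}(x),\psi_{t+1}(y)\rangle=\langle\psi_t(x),\psi_t(y)\rangle-2\sum_{i:\,x_i\ne y_i}\langle\psi_t(x),\Pi_i\psi_t(y)\rangle.$$

Expand $\psi_t(z\cup W)=\sum_{S\subseteq z}\psi_{t,S}(W)$. Put $\Pi_i^W=\one\{i\notin W\}\Pi_i$ for $i\ge1$ and $\Pi_0^W=\Pi_0+\sum_{i\in W}\Pi_i$. Define
\begin{align*}
X_i^*(S,S')&=\sum_{t=1}^T\E\,\mathrm{Re}\,\langle\psi_{t,S}(W),\Pi_i^W\psi_{t,S'}(W)\rangle,\\
Y_j^*(S,S')&=\E\,\mathrm{Re}\,\langle\psi_{T+1,S}(W),\Gamma_j\psi_{T+1,S'}(W)\rangle.
\end{align*}
These are Gram matrices, so $\G^*$ is positive. The inputs $x=z\cup W$ and $y=z'\cup W$ differ at $i$ exactly when $z_i\ne z'_i$ and $i\notin W$. Summing the identity above over $t$ and taking expectations therefore gives \eqref{E1}. Equation \eqref{E2} holds because the $\Pi_i^W$ sum to the identity, and \eqref{E3} is the definition of $\bar p$.

Finally, the norm of a positive tuple is at most the sum of the traces of its matrices. This sum is $\sum_{t=1}^{T+1}\sum_S\E\|\psi_{t,S}(W)\|^2$, which is at most $D$ by Lemma~\ref{coef}.
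\end{proof}

Conversely, any approximate solution on small sets yields a guide, whether or not it resembles $\G^*$. Set
\begin{equation}\label{par}
\gamma=1/400,\qquad\kappa=2T/\gamma^2,\qquad A=2T\kappa b,\qquad K=2bA+b.
\end{equation}

\begin{lemma}\label{sound}
Let $\G$ be a positive tuple that, for all $|z|,|z'|\le K$, satisfies \eqref{E1} and \eqref{E2} up to error $\gamma$ and \eqref{E3} up to error $2\gamma$. Then for $|z|\le 2bA$ and every $B$ as in (G3),
\begin{equation}\label{hybrid}
\sum_{i\in B}X_i[z,z]\ge1/\kappa.
\end{equation}
Moreover, $\ell(z)=\one\{Y_1[z,z]\ge1/2\}$ and $H(z)=\{i\in[n]\setminus z:X_i[z,z]\ge1/(\kappa b)\}$ form a guide for $f$.
\end{lemma}

\begin{proof}
Let $z'=z\cup B$. By Lemma~\ref{stable}, one of $Y_1[z,z]$ and $Y_1[z',z']$ is at least $0.6$ and the other is at most $0.4$. Using positivity, and then \eqref{E1} at $(z,z)$, $(z',z')$ and $(z,z')$, we get
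$$\frac1{50}\le\big(\sqrt{0.6}-\sqrt{0.4}\big)^2\le\sum_{j=0}^1\big(Y_j[z,z]+Y_j[z',z']-2Y_j[z,z']\big)\le4\gamma+4\sum_{i\in B}X_i[z,z'].$$
So $\sum_{i\in B}X_i[z,z']\ge\gamma$. By positivity, the Cauchy--Schwarz inequality and \eqref{E2},
$$\gamma^2\le\Big(\sum_{i\in B}X_i[z,z]\Big)\Big(\sum_{i\in B}X_i[z',z']\Big)\le2T\sum_{i\in B}X_i[z,z].$$
This proves \eqref{hybrid}, and (G3) follows since $|B|\le b$. Property (G1) follows from Lemma~\ref{stable}. Property (G2) holds because the numbers $X_i[z,z]$ are nonnegative and sum to at most $2T$.
\end{proof}

\subsection{Main result}\label{Main}

It remains to find an approximate solution. We know $\bar p$ only through $q$, and we do not know which entries of $\G^*$ are large. We use the relaxation method for linear inequalities \cite{Agm}, alternated with projections onto the positive tuples. Its number of steps depends on $\|\G^*\|$ rather than on the number of unknowns, and each step brings in few new rows.

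Let $V$ be the set of variables that occur in $q$. Write \eqref{E1}--\eqref{E3} with $V$ in place of $[n]$ and $q$ in place of $\bar p$. Both sides of each equation are multilinear polynomials in $z,z'$, once we use $\one\{z_i\ne z'_i\}=z_i+z'_i-2z_iz'_i$ and reduce squares of variables. Equating coefficients gives linear equations $\langle a,\G\rangle=\beta$, which we call the \emph{coefficient equations}.

In \eqref{E1} a monomial is a pair of sets $U,U'$ of size at most $T+1$. Its coefficient involves $Y_0(U,U')$, $Y_1(U,U')$ and at most four entries of each $X_i$ with $i\in U\cup U'$. In \eqref{E2} and \eqref{E3} a monomial is a set $U$ of size at most $2T$, and only the at most $9^T$ positions $(S,S')$ with $S\cup S'=U$ are involved. In all cases $a$ has integer entries of absolute value at most $8$, and
$$\|a\|^2\le M:=64(|V|+1)9^{T+1}.$$

\begin{algorithm}[H]
\caption{Exact learning from runs of a $T$-query quantum algorithm}\label{learn}
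{\bf Initialization:} Take the parameters \eqref{par} and $\epsilon=\frac{\gamma}{2}(K+1)^{-2T-2}$. Compute $q$ by Lemma~\ref{estimate}. Set $\G\gets0$.

{\bf Iteration:} Repeat at most $2MD^2/\epsilon^2$ times:
\begin{itemize}
\item Find a coefficient equation with $|\beta-\langle a,\G\rangle|>2\epsilon$. If there is none, leave the loop.
\item $\G\gets\G+\mathrm{sign}\big(\beta-\langle a,\G\rangle\big)\,\epsilon a/M$.
\item Replace $\G$ by the nearest positive tuple.
\end{itemize}
{\bf Output:} a circuit that runs Algorithm~\ref{predict} on $x\cap V$ with the rules $\ell,H$ of Lemma~\ref{sound}.
\end{algorithm}

\begin{theorem}\label{mainthm}
Suppose that a $T$-query quantum algorithm computes $f:\{0,1\}^n\to\{0,1\}$ with error probability at most $1/3$ on every input, and let $0<\eta<1$. Algorithm~\ref{learn} uses $T^{O(T)}\log(n/\eta)$ non-adaptive runs and classical time $T^{O(T)}n\log(n/\eta)$. It outputs a Boolean circuit of size $T^{O(T)}$ which, with probability at least $1-\eta$, equals $f$ on all of $\{0,1\}^n$.
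\end{theorem}

\begin{proof}
The numbers $b$, $1/\delta$ and $K$ are polynomial in $T$. Hence $1/\epsilon$, $1/\theta$, $|V|\le4d/\theta$, $M$ and $D$ are all $T^{O(T)}$. Lemma~\ref{estimate} gives the number of runs and the time needed to compute $q$. For correctness, assume that $|q_S-c_S|\le\epsilon$ for all $S$.

We first check that $f$ depends only on $V$. For $|z|\le2b$ we have $|q(z)-\bar p(z)|\le\gamma$, so $f(z)=\one\{q(z)\ge1/2\}$ by Lemma~\ref{stable}(i). Thus $f(z)=f(z\cap V)$ on these sets, and by Lemma~\ref{stable}(ii) on all sets.

Next we show that the loop reaches an approximate solution. Take $\G^*$ from Lemma~\ref{exists}, keep only the rows and columns indexed by subsets of $V$, and add the matrices $X_i^*$ with $i\in[n]\setminus V$ to $X_0^*$. The result, still called $\G^*$, is positive and satisfies \eqref{E1}--\eqref{E3} on subsets of $V$. The sum of its traces has not increased, so $\|\G^*\|\le D$. Since multilinear expansions are unique, $\G^*$ satisfies every coefficient equation up to error $\epsilon$. Therefore, if $s$ is the sign used in a step, then $s\langle a,\G^*-\G\rangle>\epsilon$, and
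\begin{equation}\label{fejer}
\Big\|\G^*-\G-\frac{s\epsilon a}{M}\Big\|^2\le\|\G^*-\G\|^2-\frac{2\epsilon^2}{M}+\frac{\epsilon^2\|a\|^2}{M^2}\le\|\G^*-\G\|^2-\frac{\epsilon^2}{M}.
\end{equation}
Projection onto the closed convex cone of positive tuples does not increase the distance to $\G^*$.

The projection is obtained by symmetrizing each matrix and setting its negative eigenvalues to zero. We compute it up to error $\zeta=\epsilon^2/(6MD)$ as a positive tuple with rational entries. (Round the entries finely, and add a small multiple of the identity on the nonzero rows.) As long as the distance to $\G^*$ is at most $D$, this adds at most $3D\zeta=\epsilon^2/(2M)$ to its square. By induction, each step lowers the squared distance by at least $\epsilon^2/(2M)$. So within $2MD^2/\epsilon^2$ steps all coefficient equations hold up to error $2\epsilon$.

For $|z|,|z'|\le K$, at most $(K+1)^{2T+2}$ monomials of each equation are nonzero at $(z,z')$. Thus \eqref{E1} and \eqref{E2} hold there up to error $\gamma$. Replacing $q$ by $\bar p$ costs a further $\epsilon$ per coefficient, so \eqref{E3} holds up to error $2\gamma$. By Lemma~\ref{sound}, applied on $V$, the rules $\ell,H$ form a guide. By Lemma~\ref{guide} the output equals $f$.

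Finally, consider the cost. Call a set \emph{active} once it has indexed a row or column of a nonzero entry of an array $a$ used in a step. Each step creates at most $2M$ active sets. The projection keeps the rows and columns of inactive sets equal to zero. Hence $\G$ always consists of $|V|+3$ matrices supported on $T^{O(T)}$ sets, and each projection takes time $T^{O(T)}$. A violated equation either involves a nonzero entry of $\G$ or has $\beta\ne0$, so all violated equations are found in time $T^{O(T)}$ by expanding both sides. Algorithm~\ref{predict} reads only the variables in $V$ and takes $T^{O(T)}$ bit operations, which gives a circuit of size $T^{O(T)}$.
\end{proof}

\begin{remark}
In particular every $f\in\cQ_{n,T}$ has a classical circuit of size $T^{O(T)}$. Nothing is assumed about the workspace of the quantum algorithm or about the complexity of the unitaries between its queries.
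\end{remark}

\section{Applications}\label{App}

We now turn to the usual models of learning, in which the learner sees labels rather than runs of the classifier. We then show that all the bounds are optimal up to the constant in the exponent.

\subsection{Sample Complexity: Functions of Low Approximate Degree}

The results of section~\ref{RP} do not use the quantum algorithm, and they suffice for counting.

\begin{theorem}\label{count}
We have $\log_2|\cA_{n,d}|\le d^{O(d)}\log n$. Hence $\cA_{n,d}$ has VC dimension and optimal mistake bound at most $d^{O(d)}\log n$. Under any distribution it can be learned agnostically to excess error $\alpha$, with probability $1-\eta$, from
$$O\big((d^{O(d)}\log n+\log(1/\eta))/\alpha^2\big)$$
examples. Moreover, $d^{O(d)}\log(n/\eta)$ non-adaptive runs of any approximating polynomial identify $f$ exactly with probability $1-\eta$.
\end{theorem}

\begin{proof}
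Let $\epsilon=\frac1{10}(2b+1)^{-d}$. Suppose that $q$ has degree at most $d$ and $|q_S-c_S|\le\epsilon$ for all $S$. Then $|q(z)-\bar p(z)|\le1/10<1/9$ for $|z|\le2b$. By the two parts of Lemma~\ref{stable}, $q$ determines $f$ within $\cA_{n,d}$. The last claim now follows from Lemma~\ref{estimate}.

For the count, obtain $q$ by rounding each $c_S$ toward zero to a multiple of $\epsilon$. By \eqref{cS} it has at most $\delta^{-d}/\epsilon^2=d^{O(d)}$ nonzero coefficients. Each is specified by one of at most $(n+1)^d$ sets and one of $d^{O(d)}$ values. This proves the bound on $|\cA_{n,d}|$. The remaining claims are the standard bounds for a finite class, obtained from the halving algorithm \cite{Lit} and from Hoeffding's inequality with a union bound.
\end{proof}

\subsection{Distribution-free Learning with Membership Queries}

A \emph{membership query} returns $f(x)$ at a chosen $x$. An \emph{equivalence query} submits a circuit and returns a point where it differs from $f$, if there is one. Equivalence queries can be simulated with random examples, so an exact learner of this kind is also a PAC learner with membership queries under every distribution \cite{Ang}. The learner no longer sees $p$. We use $p$ and $\G^*$ only in the analysis, as the target of a perceptron.

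\begin{theorem}\label{eq}
There are deterministic exact learners with the following guarantees.

(i) $\cQ_{n,T}$ is learned with $T^{O(T)}$ equivalence queries and $T^{O(T)}\log n$ membership queries, in time $T^{O(T)}n\log n$.

(ii) $\cA_{n,d}$ is learned with $d^{O(d)}$ equivalence queries and $d^{O(d)}\log n$ membership queries, in time $2^{O(d^3\log d)}n\log n$.
\end{theorem}

\begin{proof}
(i) Take the parameters \eqref{par}. For a vector $v$ indexed by pairs $(i,S)$ with $0\le i\le n$ and $|S|\le d$, write $v_i(z)=\sum_{S\subseteq z}v(i,S)$. With $\G^*$ from Lemma~\ref{exists}, define the target $u$ by
$$u_0(z)=9Y_1^*[z,z]=9\bar p(z),\qquad u_i(z)=2\kappa b\,X_i^*[z,z]\quad(i\ge1).$$
Each coordinate of $u$ is a multiple of a sum of at most $9^T$ entries of $\G^*$, and no entry is used twice. So $\|u\|^2\le(2\kappa b)^29^TD^2=T^{O(T)}$.

The learner starts from $v=0$. Its hypothesis is Algorithm~\ref{predict} with
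$$\ell(z)=\one\{v_0(z)\ge9/2\},\qquad H(z)=\{i\in[n]\setminus z:v_i(z)\ge1\}.$$
Given a counterexample, it uses Lemma~\ref{guide} to find a failure at some $z$ with $|z|\le2bA$. It then chooses a set $I$ as follows.
\begin{itemize}
\item If (G1) fails, let $I=\{0\}$. By Lemma~\ref{stable}, $u_0(z)$ is at least $11/2$ or at most $7/2$ according to $f(z)$, while $v_0(z)$ is on the other side of $9/2$.
\item If (G2) fails, let $I$ consist of $A+1$ elements of $H(z)$. Then $\sum_{i\in I}v_i(z)\ge A+1$, while $\sum_{i\in I}u_i(z)\le2\kappa bT=A$ by \eqref{E2} and positivity.
\item If (G3) fails, let $I=B$. Then $\sum_{i\in I}v_i(z)<b$, while $\sum_{i\in I}u_i(z)\ge2b$ by \eqref{hybrid}.
\end{itemize}
Let $a$ be the indicator vector of the pairs $(i,S)$ with $i\in I$ and $S\subseteq z$. In each case the learner knows a sign $s$ with $s\langle a,u-v\rangle\ge1$, and $\|a\|^2\le M':=(A+1)(2bA+1)^d$. It replaces $v$ by $v+sa/M'$.

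As in \eqref{fejer}, each update lowers $\|u-v\|^2$ by at least $1/M'$. So there are at most $M'\|u\|^2=T^{O(T)}$ counterexamples. Each costs $O(b^2\log n)$ membership queries and changes at most $M'$ coordinates of $v$. Storing only the nonzero coordinates gives the time bound.

(ii) Take $A=b^2$ and keep only $v_0$, with target $u_0=9\bar p$. By \eqref{cS} the squared norm of the target is at most $81\delta^{-d}$. Define $\ell$ as above for all $z$, and let $V$ be the set of variables that occur in $v_0$. To compute $H(z)$, greedily collect disjoint sets $B_1,B_2,\ldots\subseteq V\setminus z$ of size at most $b$ with $\ell(z\cup B_j)\ne\ell(z)$, using exhaustive search. If $b+1$ sets are found, treat this as a failure of (G2). Otherwise let $H(z)$ be their union.

Every failure yields a set of size at most $2b^3+b$ on which $\ell\ne f$. This is clear if $\ell(z)\neq f(z)$, so assume $\ell(z)=f(z)$. If (G2) fails, then by \eqref{bs} $\ell$ errs at some $z\cup B_j$, which membership queries reveal. If (G3) fails for $B$, maximality of the collection gives $\ell(z\cup B)=\ell(z\cup(B\cap V))=\ell(z)$, so $\ell$ errs at $z\cup B$.

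Update on this set as for (G1), now with $M'=(2b^3+b+1)^d$. There are at most $81\delta^{-d}M'=d^{O(d)}$ updates. Hence $|V|\le d^{O(d)}$, and each exhaustive search takes time $d^{O(d)}(|V|+1)^b=2^{O(d^3\log d)}$.
\end{proof}

\begin{remark}
Part (i) also applies to classes defined without reference to quantum computation. Consider a De Morgan formula with $L$ leaves, each labelled by a decision tree of depth $h$. Such a function lies in $\cQ_{n,T}$ with $T=O(h\sqrt L)$, by \cite{Rei} with each query to a leaf simulated by $O(h)$ queries to $x$. It is therefore learned exactly in time $(2hL)^{O(h\sqrt L)}n\log n$. It can have $L2^{\Omega(h)}$ relevant variables, so fitting a polynomial on them costs $2^{O(h\sqrt L(h+\log L))}$.
\end{remark}

\subsection{Lower Bounds}

The construction for (i) and (ii) below is the quantum addressing scheme of \cite{AdW}.

\begin{theorem}\label{lower}
Let $T$ be larger than an absolute constant, and let $n\ge T^2$.

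(i) The VC dimension of $\cQ_{n,T}$ is at least $T^{\Omega(T)}\log n$.

(ii) Some $f\in\cQ_{n,T}$ needs circuits of size $T^{\Omega(T)}$.

(iii) Identifying $f\in\cQ_{n,T}$ with probability $2/3$ from membership queries alone needs $2^{\Omega(T^2)}$ queries.
\end{theorem}

\begin{proof}
Let $k$ be a power of two. Write $x=(w,y)$, where $w$ consists of $k$ blocks of $k$ bits. Call $w$ \emph{valid} if every block is a Hadamard codeword, i.e., the table of a linear function on $\mathbb F_2^{\log_2k}$. There are $k^k$ valid strings.

One query per block, as in \cite{BV}, produces a valid string $w'$, and $w'=w$ if $w$ is valid. Grover search with $O(k)$ queries then finds a position where $w$ and $w'$ differ, with probability at least $2/3$ if one exists \cite{BBHT}. For any map $\pi$ from valid strings to coordinates of $y$, let $f_\pi(w,y)=y_{\pi(w)}$ if $w$ is valid and $0$ otherwise. This function is computed with at most $Ck$ queries, for an absolute constant $C\ge2$. Take the largest $k$ with $Ck\le T$, so that $k=\Theta(T)$ and $k^2\le n/4$.

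Let $r=\lfloor\log_2(n-k^2)\rfloor$ and number the coordinates of $y$ from $0$. For $1\le j\le r$, let the $i$th coordinate of $y^j$ be the $j$th binary digit of $i$. The $rk^k$ points $(w,y^j)$ with $w$ valid are shattered by the $f_\pi$, which proves (i).

The same algorithm computes each of the $2^{k^k}$ functions of $w$ that vanish on invalid strings. There are only $2^{O(N\log N)}$ circuits of size $N\ge k^2$ on $k^2$ inputs, which proves (ii).

For (iii), the indicator function of any single $w\in\{0,1\}^{k^2}$ is in $\cQ_{n,T}$, again by Grover search. If this point is uniformly random, a learner with $N$ membership queries identifies it with probability at most $(N+1)2^{-k^2}$.
\end{proof}

Since $\cQ_{n,\lfloor d/2\rfloor}\subseteq\cA_{n,d}$, part (i) shows that the bounds of Theorem~\ref{count} are tight in $d$ and $n$. A learner that sees $N$ bits succeeds on a uniformly random target with probability at most $2^N/|\cQ_{n,T}|$, so the number of runs in Theorem~\ref{mainthm} is tight, even among adaptive learners. The total number of membership and equivalence queries of a deterministic learner is at least a constant times the VC dimension \cite{MT}, so the query bounds of Theorem~\ref{eq} are tight as well. The following table summarizes the comparison for $n\ge T^2$, respectively $n\ge d^2$.

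\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Quantity & Earlier upper bound & This paper\\ \hline
VC dimension of $\cA_{n,d}$ & $\min\{n^{O(d)},\,2^{O(d^2)}\log n\}$ & $d^{\Theta(d)}\log n$\\
Runs for exact learning of $\cQ_{n,T}$ & $\min\{n^{O(T)},\,2^{O(T^2)}\log n\}$ & $T^{\Theta(T)}\log n$\\
Time for exact learning of $\cQ_{n,T}$ & $\min\{n^{O(T)},\,2^{O(T^2)}\poly(n)\}$ & $T^{O(T)}n\log n$\\
Worst-case circuit size in $\cQ_{n,T}$ & $\min\{n^{O(T)},\,2^{O(T^2)}\}$ & $T^{\Theta(T)}$\\
\hline
\end{tabular}
\end{center}

\begin{remark}\label{partial}
Totality cannot be dropped. Use $T$ blocks whose length is the largest power of two not exceeding $n/T$, and omit the Grover search. With $T$ queries one identifies any of at least $(n/2T)^T$ valid strings, and can then label it arbitrarily. Classifiers that need only be reliable on the data therefore shatter that many points.
\end{remark}

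\section{Concluding remarks}

We have shown that total functions of quantum query complexity $T$ can be learned exactly by a classical algorithm, either from runs of the classifier or from membership and equivalence queries, at a cost whose dependence on $T$ is $T^{\Theta(T)}$. The number of runs or queries is logarithmic in the dimension and the running time is nearly linear in it. Random perturbation compresses the function near the origin, and certificates carry this information to the rest of the cube.

For the larger class of functions of approximate degree $d$ we have determined the sample and query complexity, but not the running time. The guide in Theorem~\ref{eq}(ii) is found by exhaustive search, and we do not know whether these functions always have circuits of size $d^{O(d)}$. We have also made no attempt to find the best constants in the exponents.

\end{document}
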